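\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Div}{div}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\A{\mathbb A}
\def\E{\mathcal E}
\def\C{\mathcal C}
\def\G{\mathcal G}
\def\om{\omega}
\def\vphi{\varphi}
\def\ii{\mathrm i}
\def\dd{\mathrm d}
\def\Id{\mathrm{Id}}
\def\bu{\mathbf u}
\def\bv{\mathbf v}
\def\by{\mathbf y}

\begin{document}
\title{Pareto optimal resonators in several dimensions: the switching law and rigidity of degenerate resonances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Pareto optimal resonances of positive frequency for the equation $\Delta u+\om^2Bu=0$ in $\RR^d$, $d\ge2$. The coefficient varies in a bounded domain under the constraints $0<c_1\le B\le c_2$ and $\int B\le m$. Nothing is assumed about the multiplicity of the resonance. We prove that every optimal $B$ obeys a switching law governed by a single mode. If the Lagrange multiplier of the mass constraint is positive, the resonance is geometrically simple. If it is zero, $B$ takes only the values $c_1$ and $c_2$ in the domain.

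We then show that degeneracy is rigid, provided that the mass constraint is not reached and both materials are present. In every dimension, the space of modes of a degenerate optimal resonance then has a basis whose ratios are real in the domain. In the plane, this space is two-dimensional, and the interface between the materials consists of arcs of concentric circles or of parallel segments. Segments do not occur in convex $C^2$ domains. The method is based on point-like perturbations that split off all modes except a chosen one.
\end{abstract}

\noindent MSC-classes: 49R05, 35B34, 58E17, 35R35, 35N25, 47A55

\tableofcontents

\section{Introduction}

A scalar wave in an open cavity loses energy by radiation. Its free oscillations are described by the outgoing solutions of
\begin{equation}\label{e Helm}
\Delta u+\om^2B(x)u=0,\qquad x\in\RR^d,
\end{equation}
where $B$ is the square of the refractive index and equals $1$ outside a bounded domain $D$. The admissible values $\om=\alpha-\ii\beta$ are the \emph{resonances} (quasi-eigenvalues), and the solutions $u$ are the \emph{modes}. The design problem is to choose $B$ so that the decay rate $\beta$ is as small as possible at a given frequency $\alpha$. We consider it over the family
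\begin{equation}\label{e A}
\A:=\Bigl\{B\in L^\infty(\RR^d):\ B=1\text{ outside }D,\quad c_1\le B\le c_2\text{ in }D,\quad \int_DB\le m\Bigr\}.
\end{equation}
Throughout, $d\ge2$, the set $D$ is bounded, open and connected, $0<c_1<c_2$, and $c_1|D|<m\le\infty$. The value $m=\infty$ removes the mass constraint.

Optimization of resonances goes back to the work of Harrell and Svirsky on Schr\"odinger operators \cite{HS,S}. Numerical studies of optical cavities \cite{KS,HBKW} indicated that optimal structures use only the two extreme materials. In one dimension there is a detailed theory. For $m=\infty$, Karabash \cite{K13} proved that a Pareto optimal coefficient equals $c_2$ where $\im u^2>0$ and $c_1$ where $\im u^2<0$, for a suitable mode $u$; see also \cite{KLV,KKV}. In \cite{K14}, which is our starting point, he treated the total mass constraint, introduced local boundary points, and dealt with multiple resonances by a two-parameter perturbation theorem.

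That theorem gives information when the characteristic determinant has a nonzero derivative with respect to the coefficient. In one dimension this is always so, because the mode is unique up to a factor. For $d\ge2$, a resonance may have $N\ge2$ independent modes. We call such a resonance \emph{degenerate}. All first derivatives of the determinant then vanish. This case cannot be set aside: symmetric cavities routinely have degenerate resonances, and optimal eigenvalues of self-adjoint problems are often multiple \cite{H}.

The closest multidimensional results exclude degeneracy by hypothesis. Osting and Weinstein \cite[Proposition 4.3]{OW} proved for $d\le3$ that an optimal coefficient takes only the extreme values if the resonance is nondegenerate and their constraint on the frequency is inactive. Eller and Karabash \cite{EK} derived a switching law for Pareto optimal Maxwell cavities when the eigenvalue is algebraically simple. For a model with finitely many point interactions, Albeverio and Karabash \cite{AK} found that resonances of minimal decay need not be simple.

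This paper removes the nondegeneracy hypothesis for \eqref{e Helm} and determines what degeneracy would entail. There are three main results, all for optimal resonances of positive frequency.

Theorem \ref{t switch} holds in every dimension and for every multiplicity. It provides one mode $u$ and a multiplier $\mu\ge0$ such that $B=c_2$ where $\im u^2>\mu$ and $B=c_1$ where $\im u^2<\mu$. If $\mu>0$, then $N=1$. If, in addition, $D$ is star-shaped, $c_1\le1\le c_2$ and $m>|D|$, then the resonance is algebraically simple. If $\mu=0$, which is always the case for $m=\infty$, then the cavity consists of the two extreme materials.

The other two theorems assume that $\int_DB<m$ and that $B$ is not constant in $D$. Theorem \ref{t phase} states that, for $N\ge2$, the modes have a basis with a common phase modulo $\pi$ in $D$. This condition is overdetermined, and Theorem \ref{t plane} resolves it for $d=2$: necessarily $N=2$, and the cavity is layered along concentric circles or parallel lines. Lines are excluded if $D$ is convex with $C^2$ boundary. Thus, under these assumptions, \emph{an optimal planar cavity that is not layered has only one mode at the optimal resonance}, whatever discrete symmetries it may possess.

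Sections \ref{s problem} and \ref{s prop} contain the setting and standard tools. The main device appears in Section \ref{s pert}. We perturb $B$ near $N-1$ points. To leading order, this splits off every mode except the one that vanishes at these points. The topological argument of \cite{K13,K14} can then be adapted to the remaining mode. (Minors of a characteristic determinant also enter the optimality conditions of \cite{AK}.) One choice of the points gives the switching law of Section \ref{s switch}. Varying the points gives a continuum of switching laws for the same cavity. Their compatibility produces the rigidity of Sections \ref{s phase} and \ref{s plane}. Section \ref{s rem} gives a degenerate example, treats Schr\"odinger operators, and lists what remains open.

\medskip\noindent\textbf{Notation.}
The pairing $\langle f,g\rangle=\int_Dfg$ is bilinear, and $\top$ denotes transposition. We write $|S|$ for the Lebesgue measure of $S$, $\chi_S$ for its indicator, and $t_\pm=\max\{\pm t,0\}$. In the plane, $\nabla^\perp=(-\partial_2,\partial_1)$.

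\section{The optimization problem}\label{s problem}

\subsection{Resonances of a cavity}

For $\re z>0$, the outgoing fundamental solution of $-\Delta-z^2$ is
\[
G_z(x)=\frac{\ii}{4}\Bigl(\frac{z}{2\pi|x|}\Bigr)^{d/2-1}H^{(1)}_{d/2-1}(z|x|).
\]
Put $K(z)f=z^2G_z*f$, where $f\in L^2(D)$ is extended by zero. As an operator in $L^2(D)$, $K(z)$ is compact, holomorphic in $z$, and symmetric with respect to $\langle\cdot,\cdot\rangle$.

A number $\om$ with $\re\om>0$ is a resonance of $B\in\A$ if
\begin{equation}\label{e LS}
u=K(\om)(B-1)u
\end{equation}
has a nonzero solution in $L^2(D)$. The right side of \eqref{e LS} extends $u$ to a solution of \eqref{e Helm} on $\RR^d$. The solutions form the finite-dimensional space $\E$ of modes, and $N:=\dim\E$ is the \emph{geometric multiplicity} of $\om$.

Let $\Sigma(B)$ be the set of these resonances, and let $\Sigma[\A]=\bigcup_{B\in\A}\Sigma(B)$. Self-adjointness, Rellich's uniqueness theorem and unique continuation give the well-known inequality $\im\om<0$. Hence $\im\om^2<0$.

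\subsection{Minimal decay and extremal pairs}

As in \cite{K13,K14}, a resonance $\om\in\Sigma[\A]$ is \emph{of minimal decay} if it has the largest imaginary part among the points of $\Sigma[\A]$ with the same real part.

Such a resonance exists for every $\alpha\in\re\Sigma[\A]$, by the compactness argument of \cite{HS,OW}. Indeed, let $\om_n\in\Sigma(B_n)$ converge to $\om$ with $\re\om>0$. Along a subsequence, $B_n$ converges weakly* in $\A$. By \eqref{e LS}, normalized modes converge in $L^2(D)$ along a further subsequence. Passing to the limit in \eqref{e LS} gives $\om\in\Sigma[\A]$.

Our results use only the following local property, taken from \cite{K14}.

\begin{defn}
Let $B\in\A$ and $\om\in\Sigma(B)$. We call $(\om,B)$ an \emph{extremal pair} if $\om$ is a $B$-local boundary point of $\Sigma[\A]$. This means that, for some $\delta>0$, $\om$ is not an interior point of
\[
\bigcup\{\Sigma(B'):\ B'\in\A,\ \|B'-B\|_\infty<\delta\}.
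\]
\end{defn}

A resonance of minimal decay forms an extremal pair with every $B\in\A$ that produces it. The same holds for the optimizers of \cite{OW} with $\re\om>0$, whether or not the frequency constraint is active.

\section{Properties of modes and related maps}\label{s prop}

Fix $B\in\A$, $\om\in\Sigma(B)$, and a basis $\bu=(u_1,\dots,u_N)^\top$ of $\E$.

\subsection{Zero sets}

Modes belong to $W^{2,r}_{\rm loc}$ for all $r<\infty$, and hence to $C^{1,1/2}_{\rm loc}$. They are real-analytic on open sets where $B$ is constant. We need two facts about a function $v$ of this Sobolev class that satisfies $|\Delta v|\le C|v|$ in a connected open set $U$.

\begin{itemize}
\item[(U1)] If $v$ vanishes on a set of positive measure, then $v\equiv0$.
\item[(U2)] Let $O\subset U$ be open, nonempty and not dense. If $v$ and $\nabla v$ vanish on $U\cap\partial O$, then $v\equiv0$.
\end{itemize}

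For (U1), $v$ has a zero of infinite order by the argument of \cite{FG}. That argument rests on the Caccioppoli inequality and applies to complex-valued functions. Strong unique continuation \cite{JK} then gives $v\equiv0$.

For (U2), recall that if a continuous $W^{1,r}_{\rm loc}$ function $g$ vanishes on $U\cap\partial O$, then $\nabla(\chi_Og)=\chi_O\nabla g$. Applying this to $v$ and $\nabla v$, we see that $\chi_Ov$ satisfies the same hypotheses as $v$. Now apply (U1) to $\chi_Ov$ and then to $v$. In particular, solutions are determined by their Cauchy data on a piece of a hypersurface.

Write a mode as $u=p+\ii q$ with real $p,q$, and put $a=B\re\om^2$ and $b=-B\im\om^2$. Then
\begin{equation}\label{e pq}
\Delta p+ap=-bq,\qquad \Delta q+aq=bp,\qquad b>0 .
\end{equation}
The next observation is of the kind used in \cite{HS,OW}.

\begin{lem}\label{l null}
If $u\in\E\setminus\{0\}$, then $\im u^2\ne0$ almost everywhere.
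\end{lem}

\begin{proof}
We have $\Delta q=0$ a.e.\ on $\{q=0\}$. By \eqref{e pq}, $p=0$ a.e.\ on this set, so the set is null by (U1). The same argument applies to $\{p=0\}$, and $\im u^2=2pq$.
\end{proof}

\subsection{The characteristic matrix}

For $V\in L^\infty(D)$, extended by zero, define the symmetric matrix
\[
M(V):=\int_DV\,\bu\,\bu^\top\,\dd x .
\]

\begin{lem}\label{l E}
There is an $N\times N$ matrix $E(z,V)$, analytic near $(\om,0)\in\CC\times L^\infty(D)$, such that $z$ is a resonance of $B+V$ exactly when $\det E(z,V)=0$. Moreover,
\begin{align}
E_{jk}(\om,V)&=M_{jk}(V)+\langle Vu_j,T(V)Vu_k\rangle, \label{e EV}\\
\partial_zE_{jk}(\om,0)&=\om^{-1}\int_D(B-1)\Div(x\,u_ju_k)\,\dd x, \label{e Ez}
\end{align}
where the operators $T(V)$ are uniformly bounded in $L^2(D)$.
\end{lem}

\begin{proof}
We use a Grushin reduction \cite[Appendix C]{DZ}. The operator $\Id-K(\om)(B-1)$ has index zero and kernel $\E$. The functions $w_j=(B-1)u_j$ satisfy $K(\om)w_j=u_j$, so they form a basis of the kernel of its transpose.

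Choose bounded maps $R_+:L^2(D)\to\CC^N$ and $R_-:\CC^N\to L^2(D)$ with $R_+(\xi^\top\bu)=\xi$ and $\langle w_j,R_-\xi\rangle=\xi_j$. The operator
\[
\begin{pmatrix}\Id-K(z)(B-1+V)&R_-\\R_+&0\end{pmatrix}
\]
is invertible at $(\om,0)$, and therefore nearby. Let $E(z,V)$ be the lower right block of its inverse. By the Schur complement formula, $E(z,V)$ is singular exactly when $\Id-K(z)(B-1+V)$ is.

Let $S$ be the upper left block of the inverse at $(\om,0)$. The Neumann series gives
\[
E_{jk}=\langle w_j,Q(\Id-SQ)^{-1}u_k\rangle,\qquad Q=K(z)(B-1+V)-K(\om)(B-1).
\]
At $z=\om$ this is \eqref{e EV} with $T(V)=(\Id-SK(\om)V)^{-1}SK(\om)$.

It also gives $\partial_zE_{jk}(\om,0)=\langle w_j,K'(\om)w_k\rangle$. The kernel $z^2G_z$ is even, has a locally integrable gradient, and satisfies $z\partial_z(z^2G_z)=(d+x\cdot\nabla)(z^2G_z)$. Hence
\[
\om\langle w_j,K'(\om)w_k\rangle
=d\langle w_j,u_k\rangle+\langle w_j,x\cdot\nabla u_k\rangle+\langle w_k,x\cdot\nabla u_j\rangle ,
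\]
which is \eqref{e Ez}.
\end{proof}

Formula \eqref{e Ez} is an identity of Rellich type. The \emph{algebraic multiplicity} of $\om$ is the order of its zero as a root of $\det E(\cdot,0)$.

\section{Local boundary points and point-like perturbations}\label{s pert}

In Sections \ref{s pert}--\ref{s plane}, $(\om,B)$ is an extremal pair.

Let $P$ be the set of $x\in D$ such that $B-c_1$ has a positive integral over every small ball centered at $x$. A point $x\in D$ is called \emph{accessible} if $x\in P$ or $\int_DB<m$. In other words, either material can be removed near $x$, or there is spare mass that can be added there.

\begin{defn}
A mode $u\ne0$ is \emph{pinned} at $x_1,\dots,x_{N-1}$ if it vanishes at these points and the vectors $\bu(x_1),\dots,\bu(x_{N-1})$ are linearly independent. For $N=1$, every nonzero mode is pinned.
\end{defn}

\begin{prop}\label{p pin}
Every mode pinned at accessible points has a nonzero scalar multiple $u$ such that
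\begin{equation}\label{e var}
\int_D(B'-B)\im u^2\,\dd x\le0\qquad\text{for all }B'\in\A .
\end{equation}
\end{prop}

\begin{proof}
Let $\C=\{s(B'-B):s\ge0,\ B'\in\A\}$ be the convex cone of admissible directions. Let $u=\xi^\top\bu$ be pinned at accessible points $x_1,\dots,x_{N-1}$.

\emph{Step 1: a matrix with kernel $\CC\xi$.}
Let $U_\delta$ be the ball of radius $\delta$ centered at an accessible point $x$. If $x\in P$, put
\[
V_\delta=-(B-c_1)\chi_{U_\delta}\Big/\int_{U_\delta}(B-c_1).
\]
If $x\notin P$, then $B=c_1$ near $x$ and $\int_DB<m$, and we put $V_\delta=\chi_{U_\delta}/|U_\delta|$. In both cases $V_\delta\in\C$ for small $\delta$. As $\delta\to0$, $M(V_\delta)$ tends to $-\bu(x)\bu(x)^\top$ in the first case and to $\bu(x)\bu(x)^\top$ in the second.

Thus, for suitable signs, the matrix
\[
A=\sum_{j=1}^{N-1}\pm\,\bu(x_j)\bu(x_j)^\top
\]
lies in the closure of $M(\C)$. It is symmetric, and linear independence gives $\ker A=\CC\xi$. Its adjugate is therefore $\varkappa\xi\xi^\top$ with $\varkappa\ne0$. Consequently,
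\begin{equation}\label{e det}
\det\bigl(A+\tau M(V)\bigr)=\varkappa\tau\int_DVu^2\,\dd x+O(\tau^2),
\end{equation}
uniformly on bounded sets of $V$. This includes the case $N=1$, $A=0$.

\emph{Step 2: the cone $\{\int Vu^2:V\in\C\}$ is not all of $\CC$.}
Suppose that it is. Let $\mathcal T$ be the closed triangle whose vertices are the cube roots of unity. It contains the disc $|\zeta|\le1/2$. Choosing a direction in $\C$ for each vertex and interpolating, we obtain an affine map $\mathcal T\ni\zeta\mapsto V^\zeta\in\C$ with $\int V^\zeta u^2=\zeta$.

For $V_*\in\C$ and $\tau,s>0$, consider
\[
\Phi(\zeta)=\frac{\det E\bigl(z,\,s(V_*+\tau V^\zeta)\bigr)}{\varkappa\,\tau s^N},\qquad\zeta\in\mathcal T .
\]
We make four choices, in the following order. Each introduces an error less than $1/8$, uniformly on $\mathcal T$.
\begin{enumerate}
\item By \eqref{e det}, fix $\tau$ so that $(\varkappa\tau)^{-1}\det(A+\tau M(V^\zeta))$ is close to $\zeta$.
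\item Fix $V_*\in\C$ with $M(V_*)$ so close to $A$ that it can replace $A$ in this expression.
\item Fix $s$ so small that $s^{-1}E(\om,s(V_*+\tau V^\zeta))$ can replace $M(V_*+\tau V^\zeta)$. This is possible by \eqref{e EV}. By convexity, we may also require that all $B+s(V_*+\tau V^\zeta)$ lie in $\A$ and in a prescribed $L^\infty$ neighborhood of $B$.
\item Choose a disc centered at $\om$ so small that any $z$ in it can replace $\om$.
\end{enumerate}
For each $z$ in this disc, $|\zeta-\Phi(\zeta)|<1/2$ on $\mathcal T$. By Brouwer's theorem, $\zeta\mapsto\zeta-\Phi(\zeta)$ has a fixed point, which is a zero of $\Phi$. By Lemma \ref{l E}, the whole disc consists of resonances of admissible coefficients in the prescribed neighborhood of $B$. This contradicts extremality.

\emph{Step 3.} A convex cone in $\CC$ other than $\CC$ lies in a closed half-plane. After multiplication of $u$ by a nonzero constant, this half-plane is $\{\im\zeta\le0\}$. This is \eqref{e var}.
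\end{proof}

\section{The switching law and the interface}\label{s switch}

For $j=1,2$, let $D_j$ be the open set of points of $D$ near which $B=c_j$ a.e. Put
\[
\Gamma:=D\setminus(D_1\cup D_2).
\]
When $B$ takes only two values in $D$, we call $\Gamma$ the \emph{interface}.

\begin{thm}\label{t switch}
Let $(\om,B)$ be an extremal pair, with $\om$ of arbitrary geometric and algebraic multiplicity. Then there exist a mode $u\ne0$ and a number $\mu\ge0$, equal to $0$ if $\int_DB<m$, such that almost everywhere in $D$
\begin{equation}\label{e switch}
B=c_2\ \text{ where }\im u^2>\mu,\qquad B=c_1\ \text{ where }\im u^2<\mu .
\end{equation}
They can be chosen so that the following statements also hold.
\begin{itemize}
\item[(i)] If $\mu>0$, then $N=1$. If, in addition, $D$ is star-shaped, $c_1\le1\le c_2$ and $m>|D|$, then $\om$ is algebraically simple.
\item[(ii)] If $\mu=0$, then $|\Gamma|=0$, the coefficient $B$ takes only the values $c_1,c_2$ a.e.\ in $D$, and
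\[
\Delta u+\om^2\bigl[c_1+(c_2-c_1)\chi_{\{\im u^2>0\}}\bigr]u=0\quad\text{in }D.
\]
A relatively open dense subset of $\Gamma$ is a $C^1$ hypersurface.
\end{itemize}
\end{thm}

The proof is given in Subsection \ref{ss proof switch}.

\subsection{Switching modes}

We call a mode $u\ne0$ \emph{switching} if \eqref{e switch} holds with $\mu=0$. Let $u$ be switching, and put $h=\im u^2$. Within $D$,
\[
\{h<0\}\subset D_1\subset\{h\le0\},\qquad\{h>0\}\subset D_2\subset\{h\ge0\},\qquad\Gamma\subset\{h=0\}.
\]
By Lemma \ref{l null}, $|\Gamma|=0$. It follows that each point of $\Gamma$ is a limit point of both $D_1$ and $D_2$.

A point $x\in\Gamma$ is \emph{regular} for $u$ if $\nabla h(x)\ne0$. At such a point $u\ne0$, and nearby $\Gamma$ coincides with the $C^1$ hypersurface $\{h=0\}$.

\begin{lem}\label{l reg}
The regular points of a switching mode are dense in $\Gamma$. In particular, a switching mode cannot vanish on a nonempty relatively open subset of $\Gamma$.
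\end{lem}

\begin{proof}
The proof uses the system \eqref{e pq} and the fact that $h=2pq$ has opposite weak signs on $D_1$ and $D_2$. Both properties survive multiplication of $u$ by a power of $\ii$, and we use this freedom below.

We apply Hopf's lemma \cite[Section 3.2]{GT} in the following form. Suppose that $q\le0$ and $\Delta q+aq>0$ in a ball on which $B$ is constant, and that $q(x_1)=0$ at a boundary point of this ball. Then $\nabla q(x_1)\ne0$. The sign of $a$ is irrelevant here.

Let $U\subset D$ be a ball centered on $\Gamma$.

\emph{Step 1: $u$ does not vanish identically on $\Gamma\cap U$.}
Suppose that it does. By (U2) with $O=D_1\cap U$, there is $x_0\in\Gamma\cap U$ with $\nabla u(x_0)\ne0$. We may assume that $\nabla p(x_0)\ne0$.

Near $x_0$, the set $Z=\{p=0\}$ is a $C^1$ hypersurface containing $\Gamma$. Each of its two sides is connected and misses $\Gamma$, so it lies in one of $D_1,D_2$. Both sets occur, because $x_0\in\Gamma$. Hence $Z=\Gamma$ near $x_0$, and $q=0$ on $Z$.

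Replacing $u$ by $-u$ if necessary, we have $h\le0$ on the side $\{p>0\}$. On that side, $q\le0$ and $\Delta q+aq=bp>0$. Take a ball on that side which touches $Z$ at a point $x_1$. Hopf's lemma gives $\nabla q(x_1)\ne0$. Thus $p$ and $q$ both vanish on $Z$ and both have nonzero gradients at $x_1$. Their product then has the same strict sign on the two sides of $Z$ near $x_1$. This is a contradiction.

\emph{Step 2: $U$ contains a regular point.}
Take $x_0\in\Gamma\cap U$ with $u(x_0)\ne0$. Since $h(x_0)=0$, we may assume that $q(x_0)=0$ and that $p>0$ near $x_0$. There are points with $q<0$ arbitrarily close to $x_0$. Choose one sufficiently close, and take the largest ball centered there that lies in $\{q<0\}$. It touches $\{q=0\}$ at a point $x_1$.

In this ball $h<0$ and $\Delta q+aq=bp>0$. Hopf's lemma gives $\nabla h(x_1)=2p(x_1)\nabla q(x_1)\ne0$. Since $h$ changes sign at $x_1$, this point belongs to $\Gamma$ and is regular.
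\end{proof}

\subsection{Proof of Theorem \ref{t switch}}\label{ss proof switch}

The accessible points form a set of positive measure. Indeed, if $\int_DB=m$, then $|P|>0$ because $m>c_1|D|$. By (U1), the vectors $\bu(x)$ at accessible points span $\CC^N$. So there is a mode pinned at accessible points $x_1,\dots,x_{N-1}$. Let $u$ be its multiple from Proposition \ref{p pin}, and put $h=\im u^2$.

By \eqref{e var}, $B$ maximizes $\int_DB'h$ over $\A$. The mass constraint is strict at $B'=c_1$, so the Lagrange multiplier rule applies. It gives $\mu\ge0$, equal to zero if $\int_DB<m$, such that $B$ maximizes $\int_DB'(h-\mu)$ under the pointwise bounds alone. This is \eqref{e switch}. Statement (ii) now follows from Lemmas \ref{l null} and \ref{l reg}.

Let $\mu>0$. Then $\int_DB=m$, and all accessible points lie in $P$. By \eqref{e switch} and continuity, $h\ge\mu$ on $P$. If $N\ge2$, this contradicts $u(x_1)=0$. Hence $N=1$.

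Now impose the additional hypotheses of (i), with $D$ star-shaped about the origin. The function
\[
\Psi=(c_2-1)(h-\mu)_++(1-c_1)(h-\mu)_-
\]
is nonnegative and locally Lipschitz on $\RR^d$. Since $\nabla h=0$ a.e.\ on $\{h=\mu\}$, we have $\Psi=(B-1)(h-\mu)$ and $\nabla\Psi=(B-1)\nabla h$ a.e.\ in $D$. With the basis $u_1=u$, formula \eqref{e Ez} yields
\[
\im\bigl(\om\,\partial_zE(\om,0)\bigr)=\int_D\Div(x\Psi)\,\dd x+d\mu\,(m-|D|).
\]
The integral is the right derivative at $s=1$ of the nondecreasing function $s\mapsto\int_{sD}\Psi$. It is therefore nonnegative, and the last term is positive. Thus $\partial_zE(\om,0)\ne0$, and $\om$ is algebraically simple. \qed

\section{Degenerate resonances and the common phase}\label{s phase}

\begin{thm}\label{t phase}
Let $(\om,B)$ be an extremal pair with $N\ge2$. Assume that $\int_DB<m$ and that $B$ is not a.e.\ constant in $D$. Then $\E$ has a basis $u_1,\dots,u_N$ such that
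\begin{equation}\label{e phase}
u_j(x)\overline{u_k(x)}\in\RR\qquad\text{for all }x\in D\text{ and all }j,k .
\end{equation}
Every nonzero real linear combination of these modes is switching.
\end{thm}

\begin{proof}
All points of $D$ are accessible. By Proposition \ref{p pin} and the multiplier rule, every mode pinned in $D$ has a switching multiple. Since $D$ is connected and $B$ is not constant, $\Gamma\ne\emptyset$.

\emph{Step 1: the vectors $\bu(x)$, $x\in\Gamma$, span $\CC^N$.}
Otherwise, choose a basis of their span among them. Complete it, using other points of $D$, to $N-1$ independent vectors $\bu(x_j)$. The mode pinned at these points vanishes on all of $\Gamma$. This contradicts Lemma \ref{l reg}.

\emph{Step 2: the basis.}
Choose $x_1,\dots,x_N\in\Gamma$ with independent vectors $\bu(x_j)$. Let $u_j$ now denote a switching mode pinned at the points $x_l$, $l\ne j$. These modes form a basis of $\E$. Each number $u_j(x_j)^2$ is nonzero, and it is real because $x_j\in\Gamma$.

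\emph{Step 3: the ratios are real.}
Fix $j\ne k$ and a point $y\in D$ at which $\im u_j^2$ and $\im u_k^2$ are nonzero. Almost every point has this property. The mode
\[
v=u_k(y)\,u_j-u_j(y)\,u_k
\]
is pinned at $y$ and at the points $x_l$ with $l\ne j,k$. The required independence holds because $u_j$ vanishes at these $x_l$ but not at $y$.

A multiple of $v$ is switching, and the square of that multiple is real on $\Gamma$. Therefore
\[
\frac{v(x_k)^2}{v(x_j)^2}=\frac{u_j(y)^2}{u_k(y)^2}\cdot\frac{u_k(x_k)^2}{u_j(x_j)^2}
\]
is real, and so $u_j(y)^2/u_k(y)^2$ is real. Both $u_j$ and $u_k$ are switching, so $\im u_j(y)^2$ and $\im u_k(y)^2$ have the same sign. Hence this quotient is positive, and $u_j(y)/u_k(y)\in\RR$. Continuity gives \eqref{e phase}.

Finally, a nonzero real combination of the $u_j$ equals $tu_1$ a.e.\ in $D$, with a real function $t\ne0$. It is therefore switching.
\end{proof}

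\section{Degenerate optimizers in the plane}\label{s plane}

\begin{thm}\label{t plane}
Let $d=2$, and let $(\om,B)$ be an extremal pair with $N\ge2$. Assume that $\int_DB<m$ and that $B$ is not a.e.\ constant in $D$. Then:
\begin{itemize}
\item[(i)] $N=2$.
\item[(ii)] There is one system $(\varrho,\vphi)$ of polar or Cartesian coordinates in $\RR^2$ with the following property. Near every point of $D$ other than the pole, $B$ is a step function of $\varrho$, and the basis of Theorem \ref{t phase} has the form $u_j=f(\varrho)y_j(\vphi)$ with real $y_j$. In particular, apart from the pole, $\Gamma$ consists of arcs of concentric circles or of parallel segments.
\item[(iii)] If $D$ is convex and $\partial D$ is of class $C^2$, the coordinates are polar.
\end{itemize}
\end{thm}

\begin{cor}
Let $d=2$, $m=\infty$, and let $D$ be convex with $C^2$ boundary. Let $B\in\A$ produce a resonance $\om$ of minimal decay with $\re\om>0$. Then $\om$ is geometrically simple, unless $B$ is constant in $D$ or is layered in $D$ along concentric circles.
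\end{cor}

Throughout the proof, $\bu$ is the basis of Theorem \ref{t phase}. On a simply connected open subset of $D$ where $u_1\ne0$, write
\[
u_1=e^{\phi+\ii\theta},\qquad u_j=t_ju_1,\qquad t=t_2 .
\]
The functions $\phi,\theta,t_j$ are real, and \eqref{e Helm} becomes
\begin{gather}
\Delta\phi+|\nabla\phi|^2-|\nabla\theta|^2=-a,\qquad
\Delta\theta+2\nabla\phi\cdot\nabla\theta=b, \label{e phth}\\
\Delta t_j+2\nabla\phi\cdot\nabla t_j=0,\qquad\nabla\theta\cdot\nabla t_j=0. \label{e t}
\end{gather}
By Schauder estimates, $t_j\in C^2$. Since $\Div(e^{2\phi}\nabla t)=0$, there is a function $s\in C^2$ with
\begin{equation}\label{e s}
\nabla s=e^{2\phi}\nabla^\perp t,\qquad\Delta s=2\nabla\phi\cdot\nabla s .
\end{equation}
By \eqref{e t}, $\theta$ is constant along the level curves of $s$ wherever $\nabla t\ne0$.

\subsection{Separation of variables at a regular point}\label{ss local}

There is a point $x_0\in\Gamma$, regular for $u_1$, with $\nabla t(x_0)\ne0$. Otherwise $t$ would equal a constant $t_0$ on an arc of regular points. The switching mode $u_2-t_0u_1$ would vanish on that arc, contrary to Lemma \ref{l reg}.

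Near $x_0$, the functions $(s,t)$ are orthogonal $C^2$ coordinates, and $\theta=\Theta(s)$. Normalize $s(x_0)=0$. Since $\im u_1^2=e^{2\phi}\sin2\theta$ and $x_0$ is regular, $\Theta'(0)\ne0$ and $\Gamma=\{s=0\}$ near $x_0$. The function $\Theta$ is $C^1$, and it is smooth for $s\ne0$. The coefficient $b$ takes two different constant values $b_\pm$ on $\{\pm s>0\}$. In the rest of this subsection, $\Gamma$ means a small arc through $x_0$.

\emph{Step 1: a smoother unknown.}
The ratio $k=a/b=-\re\om^2/\im\om^2$ is constant. Put $\psi=\phi+k\theta$. The discontinuous terms in \eqref{e phth} cancel, and
\begin{equation}\label{e psi}
\Delta\psi+|\nabla\psi|^2=(1+k^2)|\nabla\theta|^2 .
\end{equation}
Thus $\Delta\psi$ is H\"older continuous, and $\psi$ is $C^2$ across $\Gamma$.

\emph{Step 2: the jump of $b$.}
Let $n=|\nabla s|$, so that $\nabla g\cdot\nabla s=n^2g_s$ for every $C^1$ function $g$. By \eqref{e s}, the second equation of \eqref{e phth} reads $n^2(\Theta''+4\Theta'\phi_s)=b$. Equivalently,
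\[
b\,n^{-2}-4\Theta'\psi_s=\Theta''-4k(\Theta')^2\qquad(s\ne0).
\]
The right side does not depend on $t$. For two values $t',t''$, define the $C^1$ functions
\[
X(s)=n^{-2}(s,t')-n^{-2}(s,t''),\qquad Y(s)=\psi_s(s,t')-\psi_s(s,t'').
\]
They satisfy
\[
b_\pm X(s)=4\Theta'(s)Y(s)\qquad\text{for }\pm s>0 .
\]
Let $s\to0$ from both sides. Since $b_+\ne b_-$ and $\Theta'(0)\ne0$, we get $X(0)=Y(0)=0$. Dividing by $s$ and repeating the argument, we get $X'(0)=Y'(0)=0$. Therefore
\begin{equation}\label{e const}
n,\quad n_s,\quad\psi_s,\quad\psi_{ss}\quad\text{and}\quad\phi_s=\psi_s-k\Theta'\quad\text{are constant on }\Gamma .
\end{equation}
The curvature of the level curves of $s$ is $\kappa=\Div(\nabla s/n)=2n\phi_s-n_s$. It is constant on $\Gamma$, so $\Gamma$ is a circular arc or a segment.

\emph{Step 3: the Cauchy data.}
By \eqref{e t} and \eqref{e psi}, the $C^2$ functions $g_j=t_je^\psi$ satisfy
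\[
\Delta g_j=(1+k^2)(\Theta')^2n^2g_j .
\]
Moreover, $\partial_st_j=0$ by \eqref{e t}. Let $\partial_\nu=n\partial_s$ and $\partial_\tau$ be the unit normal and tangent derivatives for the level curves of $s$. Then
\[
\Delta=\partial_\nu^2+\kappa\,\partial_\nu+\partial_\tau^2-n^{-1}(\partial_\tau n)\,\partial_\tau .
\]
On $\Gamma$, \eqref{e const} shows that $\partial_\tau n=0$. It also shows that $\partial_\nu g_j$ and $\partial_\nu^2g_j$ are constant real multiples of $g_j$, with constants independent of $j$. Hence the same is true of $\partial_\tau^2g_j$. Finally, on $\Gamma$,
\[
u_j=e^{(\ii-k)\Theta(0)}g_j,\qquad\partial_\nu u_j=n(\phi_s+\ii\Theta')\,u_j .
\]

Choose polar coordinates ($\iota=1$) or Cartesian coordinates ($\iota=0$) in which $\Gamma\subset\{\varrho=\varrho_0\}$. We have shown that on $\Gamma$
\[
u_j=Cy_j(\vphi),\qquad\partial_\varrho u_j=C'y_j(\vphi),\qquad y_j''+\Lambda y_j=0 .
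\]
Here the $y_j$ are real, and the constants $C\ne0$, $C'$ and $\Lambda\in\RR$ do not depend on $j$. By (U2), the $y_j$ are linearly independent. Hence $N=2$, which proves (i).

Near $x_0$, $B$ depends only on $\varrho$. Let $f$ solve
\begin{equation}\label{e ode}
\varrho^{-\iota}(\varrho^\iota f')'+\bigl(\om^2B-\Lambda\varrho^{-2\iota}\bigr)f=0
\end{equation}
with $f(\varrho_0)=C$ and $f'(\varrho_0)=C'$. By (U2), $\bu=f(\varrho)\by(\vphi)$ near $x_0$, where $\by=(y_1,y_2)^\top$.

\subsection{Continuation to the whole domain}

There is a constant real matrix $J$ with $\by'=J\by$ and $J^2=-\Lambda\,\Id$. Let $D'$ be $D$ with the pole, if any, removed. This set is connected. Let $\G$ be the interior of the set of points of $D'$ at which
\begin{equation}\label{e good}
\partial_\vphi\bu=J\bu,\qquad u_1\partial_\varrho u_2=u_2\partial_\varrho u_1 .
\end{equation}
It contains $x_0$. We shall prove that $\G=D'$. The main point is to cross curves on which the phase is stationary or all modes vanish.

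\emph{Step 1: the structure inside $\G$.}
Let $O\subset\G$ be open and convex in the coordinates $(\varrho,\vphi)$. By \eqref{e good}, $\bu=e^{\vphi J}\mathbf f(\varrho)$ in $O$. Substituting into \eqref{e Helm}, we find that $B$ depends only on $\varrho$ in $O$ and that both components of $\mathbf f$ solve \eqref{e ode}. Their Wronskian vanishes by \eqref{e good}, so they are proportional. In view of \eqref{e phase},
\begin{equation}\label{e sep}
\bu=f(\varrho)\by(\vphi)\quad\text{in }O,\qquad\by'=J\by,
\end{equation}
with a real $\by$. Here $f$ and $\by$ may depend on $O$. By (U1), $y_1$ and $y_2$ are independent, so $y_1y_2'-y_2y_1'$ is a nonzero constant.

Equation \eqref{e ode} gives
\[
\bigl(\varrho^\iota\im(\overline ff')\bigr)'=\varrho^\iota b|f|^2 .
\]
Thus $\im(\overline ff')$ has at most one zero. Let $\varrho_1$ lie in the closure of the interval on which $f$ is defined, with $\varrho_1>0$ in the polar case. On a small one-sided punctured neighborhood of $\varrho_1$, we have $f\ne0$ and $\arg f$ is strictly monotone. Moreover, $\arg f$ has a finite limit at $\varrho_1$, because $(f,f')$ has a nonzero limit there. Consequently,
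\begin{equation}\label{e iso}
\text{the zeros of }\im f^2\text{ do not accumulate at }\varrho_1 .
\end{equation}
So (ii) will follow once $\G=D'$ is proved.

\emph{Step 2: one side of a boundary point.}
Suppose that $\G\ne D'$. Then there is a small coordinate disc $O\subset\G$ whose boundary contains a point $x_1=(\varrho_1,\vphi_1)\in D'\setminus\G$. Take $f,\by$ from \eqref{e sep}. Put $\sigma=\varrho-\varrho_1$ and, for small $\delta$,
\[
U_\pm=\{0<\pm\sigma<\delta,\ |\vphi-\vphi_1|<\delta\},\qquad\gamma=\{\sigma=0,\ |\vphi-\vphi_1|<\delta\}.
\]
We assume that $O$ meets $U_-$ for all small $\delta$; the other case is symmetric. We decrease $\delta$ whenever necessary.

By \eqref{e iso}, $\im f^2\ne0$ for $-\delta<\sigma<0$. So $f$ solves \eqref{e ode} there with a constant $B$, and it extends analytically across $\sigma=0$.

We claim that $\bu=f\by$ in all of $U_-$. The interior of the coincidence set is nonempty. At any of its limit points in $U_-$, one of the numbers $\im u_j^2=y_j^2\im f^2$ is nonzero. Such a point is not on $\Gamma$, so $\bu$ is analytic near it and coincides there with $f\by$. The claim follows by connectedness.

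\emph{Step 3: asymptotics on the other side.}
Let $l\in\{0,1\}$ be the order of vanishing of $f$ at $\varrho_1$. Put $\bv=\bu-f\by$, using the analytic extension of $f$. We claim that
\begin{equation}\label{e asym}
|\bv|+\sigma|\nabla\bv|=o(\sigma^{l+1})\quad\text{as }\sigma\downarrow0,\text{ uniformly in }\vphi .
\end{equation}
For $l=0$ this holds because $\bv$ is $C^1$ and vanishes in $U_-$.

For $l=1$, both $\bu$ and $f\by$ are $O(|\sigma|)$, so $|\Delta\bv|\le C|\sigma|$. Apply at $y\in\gamma$ the pointwise Schauder estimate \cite[Chapter 8]{CC}, followed by the rescaled interior gradient estimate. This gives a harmonic polynomial $\mathbf p_y$ of degree at most two with
\[
|\bv-\mathbf p_y|+|x-y|\,|\nabla(\bv-\mathbf p_y)|\le C|x-y|^{5/2},
\]
where $C$ does not depend on $y$. Since $\bv=0$ in $U_-$, we have $\mathbf p_y=0$. This proves \eqref{e asym}.

Interchanging the indices if necessary, assume that $y_1(\vphi_1)\ne0$. By \eqref{e asym},
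\begin{gather*}
u_1=\sigma^l\bigl(f^{(l)}(\varrho_1)y_1+o(1)\bigr),\\
u_1\nabla u_2-u_2\nabla u_1=f^2\,(y_1y_2'-y_2y_1')\nabla\vphi+o(\sigma^{2l}).
\end{gather*}
Hence $u_1\ne0$ in $U_+$, the phase $\theta$ is bounded there, and
\begin{equation}\label{e gradt}
\nabla t=\nabla(y_2/y_1)+o(1)\quad\text{as }\sigma\downarrow0 .
\end{equation}

\emph{Step 4: $B$ is constant in $U_+$ near $x_1$.}
Define $s$ in $U_+$ by \eqref{e s}. By \eqref{e gradt}, it is $C^1$ up to $\gamma$ and constant on $\gamma$, and $\partial_\varrho s\ne0$ in $U_+$. After adding a constant and possibly changing the sign, $s=0$ on $\gamma$ and $\partial_\varrho s>0$ in $U_+$. For small $c>0$, the level set $\{s=c\}$ is then a graph over the whole $\vphi$-interval, and so it is connected. Thus $\theta=\Theta(s)$ on a set $\{0<s<s_0\}$, with $\Theta$ bounded and continuous.

Since $b>0$, equation \eqref{e phth} and the strong maximum principle \cite[Theorem 9.6]{GT} show that $\Theta$ has no local maximum, strict or not. A continuous function on an interval with this property takes each value at most twice. Therefore $\sin2\Theta$ has finitely many zeros. So $\im u_1^2$ has a constant strict sign for small $s>0$, and $B$ is constant in $U_+$ near $x_1$.

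Now $B$ is a function of $\varrho$ in a full neighborhood of $x_1$. Continue $f$ to $\sigma>0$ as a $C^1$ solution of \eqref{e ode} with this coefficient. By (U1), $\bu=f\by$ near $x_1$. Hence $x_1\in\G$, a contradiction. This proves (ii).

\subsection{Exclusion of parallel layers}

Let $D$ be convex with $C^2$ boundary, and suppose that the coordinates are Cartesian. Then \eqref{e sep} holds with $O=D$, and $B=B_*(\varrho)$ in $D$. The function $B_*$ jumps at the value $\varrho_0$ of Subsection \ref{ss local}, and $f(\varrho_0)\ne0$.

The line $\{\varrho=\varrho_0\}$ passes through $D$, so it meets $\partial D$ transversally at a point $x_*$. There $\bu(x_*)\ne0$, and the $\vphi$-component $\mathbf n_\vphi$ of the outer normal $\mathbf n$ is nonzero.

The function $\bv=\partial_\vphi\bu-J\bu$ is continuous and locally $W^{1,2}$ on $\RR^2$. It vanishes on $\overline D$ and solves $(\Delta+\om^2)\bv=0$ outside $\overline D$. By boundary regularity for the Dirichlet problem, it is $C^1$ up to $\partial D$ from the outside. Hence the distribution $(\Delta+\om^2)\bv$ is a measure on $\partial D$ with the continuous density $\partial_{\mathbf n}\bv$.

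On the other hand, near $x_*$,
\[
(\Delta+\om^2)\bu=-\om^2(B_*(\varrho)-1)\chi_D\,f(\varrho)\by(\vphi).
\]
Applying $\partial_\vphi-J$, we find that the same density equals $\om^2(B_*(\varrho)-1)\,\mathbf n_\vphi\,\bu$. This function has a jump at $x_*$. The contradiction proves (iii) and completes the proof of Theorem \ref{t plane}. \qed

\section{Concluding remarks}\label{s rem}

\noindent\textbf{1. Degenerate extremal pairs exist.}
Let $D$ be the unit ball in $\RR^3$, $c_1=1$, $m=\infty$, and $B=c_2$ in $D$, with $c_2$ large. Let $Y_1,Y_2,Y_3$ be real orthonormal spherical harmonics of degree one. Put $k=\om\sqrt{c_2}$ and $f(r)=j_1(kr)$, where $j_l$ are the spherical Bessel functions. The functions $fY_j$ extend to modes exactly when
\[
\sin k=j_1(k)\,\om^2/(1-\ii\om).
\]
This equation has a root with $k\to\pi$ as $c_2\to\infty$. For this root, $K(\om)(B-1)$ converges in norm to $\pi^2$ times the Newton potential on $D$. The eigenvalues of that potential on harmonics of degree $l$ are $\lambda^{-2}$ with $j_{l-1}(\lambda)=0$, where $j_{-1}(\lambda)=\lambda^{-1}\cos\lambda$. So $\pi^{-2}$ has multiplicity three, and $N=3$ for large $c_2$.

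For large $c_2$ we also have $\re f^2\ge|f|^2/2$ in $D$. By \eqref{e Ez}, $\partial_zE(\om,0)=\varkappa\,\Id$ with $\varkappa\ne0$. Suppose that $B+V\in\A$, so that $V\le0$, and that $E(z,V)\xi=0$ with $|\xi|=1$. Put $Y=\sum\xi_jY_j$. Multiplying by $\overline\xi^{\top}$ and using \eqref{e EV}, we obtain, as $(z,V)\to(\om,0)$,
\[
(z-\om)(\varkappa+o(1))=\int_D|V|f^2|Y|^2+O(\|V\|_\infty)\int_D|V||f|^2|Y|^2 .
\]
The right side has nonnegative real part. Hence the points $\om-\varepsilon/\varkappa$, for small $\varepsilon>0$, are not resonances of nearby admissible coefficients. Thus $(\om,B)$ is an extremal pair with $N=3$. We do not claim that this $\om$ is of minimal decay.

\medskip\noindent\textbf{2. The role of the upper bound.}
In one dimension, the mass constraint alone gives a nontrivial Pareto frontier \cite{K14}. For $d=3$, $c_1\le1$ and $m>|D|$ it does not. Indeed, rescale the ball above to the radius $\re k/(\alpha\sqrt{c_2})$ and place it in $D$. As $c_2\to\infty$, its excess mass tends to zero and its resonance tends to $\alpha$, with real part exactly $\alpha$. This is why \eqref{e A} retains the pointwise bounds.

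\medskip\noindent\textbf{3. Schr\"odinger operators.}
Consider $-\Delta u+Wu=\om^2u$ with a real potential $W$ that vanishes outside $D$ and satisfies $c_1\le W\le c_2$ in $D$ and $\int_DW\le m$. Here $c_1$ need not be positive.

Theorem \ref{t switch}, without the assertion on algebraic simplicity, and Theorem \ref{t phase} hold for this problem, with $W$ in place of $B$ and the corresponding change in the differential equation. To see this, put $K(z)f=-G_z*f$ and replace $B-1$ by $W$. Then \eqref{e EV} is unchanged, and \eqref{e pq} holds with $a=\re\om^2-W$ and $b=-\im\om^2>0$. The proofs of those statements use nothing else about the equation.

\medskip\noindent\textbf{4. Open questions.}
For $\mu>0$, we do not exclude intermediate values of $B$ on the set $\{\im u^2=\mu\}$. For $\mu=0$, we do not exclude Jordan chains. We also do not know whether the rings allowed by Theorem \ref{t plane} ever produce a degenerate resonance of minimal decay. For $d=3$, it is natural to ask whether the common phase \eqref{e phase} forces an axis of rotational symmetry.

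\end{document}
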